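\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{An elementary proof of the limit theorem for model--equivalence statistics based on the characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Chen, Meintanis and Zhu for their measures of asymmetry, inhomogeneity and dependence. All three measures are weighted integrals of the same polynomial, $|u_1-u_2u_3|^2$, evaluated at the mean of a bounded vector. One application of Taylor's formula to this polynomial gives the normal limit, its variance and the degenerate case, for the three models at once. The only limit theorem needed is the central limit theorem for bounded i.i.d.\ real random variables.
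\end{abstract}

\section{Introduction}

An equivalence test is meant to establish that a model holds approximately. Given a measure $\Delta(P)\geq0$ of the distance between the law $P$ of the data and the model, and a tolerance $\Delta_0>0$, one tests
\[
 \mathcal H_0:\ \Delta(P)\geq\Delta_0 \qquad\text{against}\qquad \mathcal H_1:\ \Delta(P)<\Delta_0 .
\]
See \cite{Wellek} for background, and \cite{BEH,HM,LG} for tests based on weighted $L_2$ or kernel distances. Chen, Meintanis and Zhu \cite{CMZ} constructed such tests for symmetry, homogeneity and independence from characteristic functions (CFs). Their main result \cite[Theorem 3.1]{CMZ} states that, for their estimators $\Delta_n$, the quantity $\sqrt n\{\Delta_n-\Delta(P)\}$ is asymptotically normal with an explicit variance if $\Delta(P)>0$, and tends to zero if $\Delta(P)=0$.

There are two established approaches to results of this type. The one taken in \cite{CMZ} is the theory of $U$--statistics. It uses Hoeffding's central limit theorem \cite[\S5.5.1]{Serfling}, which rests on a projection and a combinatorial variance formula. For independence it also uses the extension to functions of several $U$--statistics \cite[Theorem 7.5]{Hoeffding}. One must then check, for each model, that the variance vanishes when $\Delta(P)=0$. Recent treatments of the two--sample case also work with $U$--statistics; see \cite{WJS} and \cite[Theorem 6.28]{Lin}.

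The second approach, due to Baringhaus, Ebner and Henze \cite{BEH} and reviewed in \cite{EH}, is the closest to the present one. The plug--in statistic is written as a squared norm $\|D_n\|^2$ in a Hilbert space, and the square is expanded around the population value $D$. The input, to be supplied for each model, is the weak convergence of the process $\sqrt n(D_n-D)$. For independence $D_n$ is not a sample mean and needs a linearization of its own; see \cite[Theorem 3.2]{DMMW} for this case, with mixing data. The variance comes out in terms of the covariance of a Gaussian process, and has to be converted to obtain the formulae of \cite{CMZ}.

In this note the expansion is made in finite dimensions, before integrating over the argument of the CF, and in a form shared by the three models. The result is a single deterministic inequality for $\Delta(Q)-\Delta(P)$, valid for every law $Q$. Taking $Q$ to be the empirical law gives the limit distribution. Taking $Q$ to be a contamination of $P$ by a point mass gives the variance formula. Projections, variances of $U$--statistics and weak convergence of vectors or processes are not needed. The ingredients are classical: first--order expansions of functionals go back to von Mises \cite{vM}, point--mass contamination defines Hampel's influence curve \cite{Hampel}, and the comparison of a $U$--statistic with its plug--in version is in \cite{Hoeffding}. Our contribution is the reduction of the whole theorem to this one inequality.

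Section \ref{sec2} defines the population measures and writes them in two ways. Section \ref{sec3} specifies the statistics and states the theorem, and Section \ref{sec4} concludes. The proof is in the Appendix.

\section{Population measures and computations}\label{sec2}

\subsection{Population measures}

The observation is $Z=X\in\R^p$ for symmetry ($\mathcal S$), $Z=(X,Y)\in\R^p\times\R^p$ for homogeneity ($\mathcal H$), and $Z=(X,Y)\in\R^p\times\R^q$ for independence ($\mathcal I$). We write $Z_1,Z_2,\ldots$ for independent copies of $Z$, and $\varphi$ for a CF. The assumption on the weight function is that of \cite{CMZ}.
\begin{itemize}
\item[(A)] The function $w$ is a probability density with $w(t)=w(-t)$. For model $\mathcal I$ we have $t=(t_1,t_2)$ and $w(t)=w_p(t_1)w_q(t_2)$, where $w_p$ and $w_q$ are such densities on $\R^p$ and $\R^q$.
\end{itemize}
When $Z$ has an arbitrary law $Q$, put
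\begin{equation}\label{def}
 \Delta(Q)=\int|D_Q(t)|^2w(t)\,\dd t,\qquad
 D_Q(t)=\begin{cases}
 \operatorname{Im}\varphi_X(t) & (\mathcal S),\\
 \varphi_X(t)-\varphi_Y(t) & (\mathcal H),\\
 \varphi_{X,Y}(t_1,t_2)-\varphi_X(t_1)\varphi_Y(t_2) & (\mathcal I).
 \end{cases}
\end{equation}
This is the measure $\Delta^{(\mathcal M)}_{w,Z}$ of \cite{CMZ}, with the model and the weight dropped from the notation. For model $\mathcal H$ that paper takes $X$ and $Y$ to be independent. We do not impose this restriction, so $Q$ may in particular be an empirical law.

\subsection{A common form}

Write $Qa=\int a\,\dd Q$ for a bounded scalar or vector function $a$. Define
\[
 f(u)=|u_1-u_2u_3|^2\quad(u\in\mathbb C^3),\qquad
 \xi_t(z)=\begin{cases}
 \big(\sin t^\top x,\ 0,\ 0\big) & (\mathcal S),\\[2pt]
 \big(e^{\ii t^\top x},\ e^{\ii t^\top y},\ 1\big) & (\mathcal H),\\[2pt]
 \big(e^{\ii t_1^\top x+\ii t_2^\top y},\ e^{\ii t_1^\top x},\ e^{\ii t_2^\top y}\big) & (\mathcal I).
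 \end{cases}
\]
In all three cases, definition \eqref{def} reads
\begin{equation}\label{common}
 \Delta(Q)=\int f(Q\xi_t)\,w(t)\,\dd t .
\end{equation}
Both $\xi_t(z)$ and $Q\xi_t$ lie in the compact convex set $B=\{u\in\mathbb C^3:\max_k|u_k|\leq1\}$.

\subsection{Kernel computations}

The estimators are defined through a second expression for $\Delta(Q)$, known from \cite{CMZ19}, which we verify here. By (A), the function $C_w(x)=\int e^{\ii t^\top x}w(t)\,\dd t$ is real, even and bounded by $1$ in absolute value. Each model comes with symmetric kernels $\psi_1,\ldots,\psi_r$ of degrees $m_1,\ldots,m_r$, and a polynomial $h$ on $\R^r$.

For $\mathcal S$ and $\mathcal H$ take $r=1$, $m_1=2$, $h(s)=s$ and, respectively,
\begin{align*}
 \psi_1(z,z_1)&=\tfrac12\{C_w(x-x_1)-C_w(x+x_1)\},\\
 \psi_1(z,z_1)&=C_w(x-x_1)+C_w(y-y_1)-C_w(x-y_1)-C_w(x_1-y).
\end{align*}
For $\mathcal I$ take $r=4$, $(m_1,\ldots,m_4)=(2,2,2,3)$, $h(s)=s_1+s_2s_3-2s_4$ and
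\[
 \psi_2(z,z_1)=C_{w_p}(x-x_1),\qquad \psi_3(z,z_1)=C_{w_q}(y-y_1),\qquad \psi_1=\psi_2\psi_3,
\]
and let $\psi_4$ be the average of $C_{w_p}(x-x_1)C_{w_q}(y-y_2)$ over the six permutations of $(z,z_1,z_2)$. In every case $m_j\leq3$ and $|\psi_j|\leq4$.

Let $S(Q)$ be the vector with entries $S_j(Q)=\int\psi_j\,\dd Q^{\otimes m_j}$. Then, for every law $Q$,
\begin{equation}\label{kernel}
 \Delta(Q)=h(S(Q)).
\end{equation}
Indeed, if $Z$ has law $Q$, then $|D_Q(t)|^2$ equals
\begin{align*}
 (\mathcal S)\quad&\tfrac12\E\big[\cos t^\top(X-X_1)-\cos t^\top(X+X_1)\big],\\
 (\mathcal H)\quad&\E\big[(e^{\ii t^\top X}-e^{\ii t^\top Y})(e^{-\ii t^\top X_1}-e^{-\ii t^\top Y_1})\big],\\
 (\mathcal I)\quad&\E\big[e^{\ii t_1^\top(X-X_1)}e^{\ii t_2^\top(Y-Y_1)}\big]
 +\E\big[e^{\ii t_1^\top(X-X_1)}\big]\,\E\big[e^{\ii t_2^\top(Y-Y_1)}\big]\\
 &\qquad-2\operatorname{Re}\E\big[e^{\ii t_1^\top(X-X_1)}e^{\ii t_2^\top(Y-Y_2)}\big].
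\end{align*}
Integration against $w$ gives \eqref{kernel} by Fubini's theorem.

\section{Test statistics and their asymptotic behavior}\label{sec3}

From now on $Z$ has law $P$, we abbreviate $S=S(P)$, and the sample is $Z_1,\ldots,Z_n$ with $n\geq3$. Let $U_{n,j}$ be the average of $\psi_j(Z_{i_1},\ldots,Z_{i_{m_j}})$ over all tuples of distinct indices in $\{1,\ldots,n\}$. The three statistics of \cite{CMZ} are
\[
 \Delta_n=h(U_{n,1},\ldots,U_{n,r}).
\]
Put $\bar\psi_j(z)=\E\,\psi_j(z,Z_1,\ldots,Z_{m_j-1})$ and $h_j'=\partial h/\partial s_j$, and define
\begin{equation}\label{sigma}
 \sigma^2=\sum_{j,k=1}^r m_jm_k\,h_j'(S)h_k'(S)\,\zeta_1(j,k),\qquad
 \zeta_1(j,k)=\operatorname{Cov}\big(\bar\psi_j(Z),\bar\psi_k(Z)\big).
\end{equation}
For model $\mathcal I$ this is the variance $\sigma_w^{2(\mathcal I)}$ of \cite{CMZ}. For the other two models it is $4\operatorname{Var}\bar\psi_1(Z)$, which by conditioning on $Z$ equals
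\[
 4\Big\{\E\big[\psi_1(Z,Z_1)\psi_1(Z,Z_2)\big]-\big(\E\,\psi_1(Z,Z_1)\big)^2\Big\}.
\]
These are the variances $\sigma_w^{2(\mathcal S)}$ and $\sigma_w^{2(\mathcal H)}$ of that paper. As usual, $\mathcal N(0,0)$ denotes the point mass at zero.

\begin{theorem}[Chen, Meintanis and Zhu]\label{thm}
Assume (A). For each of the three models and every law $P$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\Delta(P)>0$, then $\sqrt n\,\{\Delta_n-\Delta(P)\}\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2)$, with $\sigma^2$ given by \eqref{sigma}.
\item[(ii)] If $\Delta(P)=0$, then $\sqrt n\,\Delta_n\stackrel{\mathbb P}{\longrightarrow}0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof shows that $\Delta_n-\Delta(P)$ is within $c/n$, in $L_1$, of an average of bounded centered i.i.d.\ variables; see \eqref{linear}. The constant $c$ does not depend on $P$, on $w$ or on the dimensions. In case (ii) this gives $\E|\Delta_n|\leq c/n$.
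\end{remark}

\begin{remark}
The proof in \cite{CMZ} also asserts that $\sigma^2=0$ only if $\Delta(P)=0$. This is not part of the theorem, and it can fail, as shown in \cite{WJS} for the two--sample problem. For $\mathcal S$ take $X$ to be a nonzero constant, and for $\mathcal H$ take $X$ and $Y$ to be different constants. For $\mathcal I$ take $X=Y$ uniform on $\{-1,1\}$. Then $D_P(t)=-\sin t_1\sin t_2$, so $\Delta(P)>0$. But $P$ and the kernels are invariant under a simultaneous change of all signs, so every $\bar\psi_j(Z)$ is constant and $\sigma^2=0$. The limit in (i) must therefore be allowed to be degenerate.
\end{remark}

\section{Conclusions}\label{sec4}

The first--order behavior of the three model--equivalence statistics follows from the representation \eqref{common}. Smoothness of $f$ gives the normal limit, and nonnegativity of $f$ makes the linear term vanish when the model holds exactly. No other property of $f$ enters the expansion, so it applies equally to other smooth discrepancies between CFs. The argument does use the integrability of $w$. Energy statistics, whose weights are not integrable, lie outside both assumption (A) and this proof.

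\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{thm}.}
Identify $\mathbb C^3$ with the Euclidean space $\R^6$, so that $f$ is a real polynomial. Since $B$ is compact and convex, Taylor's formula gives an absolute constant $K$ such that
\[
 |f(v)-f(u)-\nabla f(u)\cdot(v-u)|\leq K\|v-u\|^2,\qquad u,v\in B .
\]
Define
\[
 g(z)=\int\nabla f(P\xi_t)\cdot\{\xi_t(z)-P\xi_t\}\,w(t)\,\dd t .
\]
This real function is bounded, and $Pg=0$. Take $u=P\xi_t$ and $v=Q\xi_t$ in Taylor's inequality and integrate against $w$. By \eqref{common} and Fubini's theorem, every law $Q$ satisfies
\begin{equation}\label{key}
 |\Delta(Q)-\Delta(P)-Qg|\leq K\int\|Q\xi_t-P\xi_t\|^2\,w(t)\,\dd t .
\end{equation}

\medskip\noindent\emph{The normal limit.}
Let $Q=P_n$, the empirical law of $Z_1,\ldots,Z_n$. The vector $P_n\xi_t$ is an average of $n$ i.i.d.\ vectors with mean $P\xi_t$ and squared norm at most $3$. Hence $\E\|P_n\xi_t-P\xi_t\|^2\leq3/n$, and the right side of \eqref{key} has expectation at most $3K/n$.

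To replace $\Delta(P_n)$ by $\Delta_n$, note that $S_j(P_n)$ is the average of $\psi_j$ over all index tuples, whereas $U_{n,j}$ omits those with a repeated index. The omitted proportion is at most $\binom{m_j}{2}/n\leq3/n$, and $|\psi_j|\leq4$, so $|U_{n,j}-S_j(P_n)|\leq24/n$. As $h$ is Lipschitz on $[-4,4]^r$, identity \eqref{kernel} shows that $|\Delta_n-\Delta(P_n)|$ is at most an absolute constant times $1/n$. Thus, for an absolute constant $c$,
\begin{equation}\label{linear}
 \E\,\Big|\Delta_n-\Delta(P)-\frac1n\sum_{i=1}^n g(Z_i)\Big|\leq\frac cn .
\end{equation}
The $g(Z_i)$ are bounded, centered and i.i.d., so $n^{-1/2}\sum_i g(Z_i)$ converges in distribution to $\mathcal N(0,\operatorname{Var}g(Z))$ by the classical central limit theorem. By \eqref{linear}, the variable $\sqrt n\{\Delta_n-\Delta(P)\}$ differs from this normalized sum by a term that tends to zero in $L_1$. It therefore has the same limit.

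\medskip\noindent\emph{The variance.}
Fix $z$ and let $Q=Q_\varepsilon=P+\varepsilon(\delta_z-P)$, where $\delta_z$ is the point mass at $z$ and $0\leq\varepsilon\leq1$. Then $Q_\varepsilon g=\varepsilon g(z)$ and $Q_\varepsilon\xi_t-P\xi_t=\varepsilon\{\xi_t(z)-P\xi_t\}$. So \eqref{kernel} and \eqref{key} give
\[
 h(S(Q_\varepsilon))=h(S)+\varepsilon g(z)+O(\varepsilon^2).
\]
On the other hand, multiplying out $Q_\varepsilon^{\otimes m_j}$ and using the symmetry of $\psi_j$ gives
\[
 S_j(Q_\varepsilon)=S_j+\varepsilon\,m_j\{\bar\psi_j(z)-S_j\}+O(\varepsilon^2).
\]
By the chain rule,
\[
 g(z)=\sum_{j=1}^r m_j\,h_j'(S)\{\bar\psi_j(z)-S_j\}.
\]
Hence $\operatorname{Var}g(Z)$ is the quantity \eqref{sigma}, which proves (i).

\medskip\noindent\emph{The case $\Delta(P)=0$.}
By \eqref{common}, $f(P\xi_t)=0$ for almost every $t$ with respect to $w(t)\,\dd t$. Since $f\geq0$ on all of $\R^6$, its gradient vanishes at each of its zeros. Thus $g\equiv0$, and \eqref{linear} becomes $\E|\sqrt n\,\Delta_n|\leq c/\sqrt n$. This proves (ii). \qed

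\end{document}
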